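# Boosting with the Logistic Loss is Consistent Where AdaBoost is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with the logistic loss is known to be consistent whenever the weak learners have finite VC dimension and their span is dense in $L^1$. This paper shows that AdaBoost lacks this guarantee, and identifies the losses which have it.

For the exponential loss, and for every other superlinear loss with regular tails, there is a noiseless problem in $\mathbb R^4$ on which boosting decision stumps is inconsistent under every stopping rule, although the logistic loss is consistent. The cause is an unbounded reweighting which decorrelates all weak learners. For a convex loss, the absence of such a reweighting with finite conjugate entropy is necessary and sufficient for consistency on all labelings and stopping times. Convex losses are therefore ordered by growth, and the Lipschitz ones are best. Beyond convexity, an unbounded loss with regular tails shares the guarantee of the logistic loss if and only if it is Lipschitz and its link function is monotone.

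## 1. Introduction

Boosting builds a classifier by greedy descent on a surrogate risk, adding one weak learner per round. Two surrogates dominate: the exponential loss of AdaBoost (Freund and Schapire, 1997) and the logistic loss (Friedman et al., 2000; Collins et al., 2002). The usual argument for the second is that it caps the weight any one example can receive.

Consistency theory has not reflected this preference. AdaBoost is consistent (Bartlett and Traskin, 2007), and so is boosting with the logistic loss (Telgarsky, 2013). Both losses are calibrated (Bartlett et al., 2006), and both are defeated by the noisy example of Long and Servedio (2010).

The two consistency theorems, however, measure the richness of the weak learners differently. Bartlett and Traskin assume that their span approaches the smallest possible exponential risk. Telgarsky assumes only that it is dense in $L^1$, a condition which mentions neither the loss nor the labels. Nothing weaker can be expected. If it fails, some nonzero $q$ with $|q|\le1$ is orthogonal to every weak learner, and labels with conditional mean $q$ make the zero predictor stationary for every loss. It is thus natural to ask whether AdaBoost also succeeds under this condition, and, if not, which losses do.

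### 1.1 Outline

Section 2 fixes notation, and Section 3 states three results.

- AdaBoost is inconsistent, with decision stumps, on a noiseless problem which the logistic loss solves. No stopping rule or norm constraint repairs it, and other superlinear losses fail in the same way (Theorem 1).
- For each convex loss, one dual condition decides whether boosting is consistent on all labelings (Theorem 2). It follows that the logistic loss has this property whenever any convex loss does (Corollary 3).
- Convexity is not what makes the logistic loss work. The exact requirements are a bounded derivative and a monotone link (Theorem 4).

Section 4 treats the positive results, and Sections 5 and 6 the two ways to fail. The body gives sketches, and the appendices give complete proofs.

### 1.2 Related Work

Consistency of boosting was developed by Breiman (2004), Jiang (2004), Lugosi and Vayatis (2004), Zhang and Yu (2005), Bartlett and Traskin (2007), Telgarsky (2013), and Biau and Cadre (2017). These works give sufficient conditions for convex losses. The AdaBoost example below violates the hypothesis of Bartlett and Traskin, so it does not conflict with their theorem.

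The closest work is that of Telgarsky (2013) and Telgarsky, Dudík and Schapire (2015). The first uses a bounded decorrelating reweighting as a witness of difficulty, and observes that the $L^1$ topology suits the exponential loss poorly. The second proves a duality theorem for general convex losses in Orlicz spaces, and identifies the limit of any risk-minimizing sequence. That theorem is the main tool for Theorem 2. Neither paper shows that the difference between the losses affects consistency.

Mason et al. (2000) study descent with nonconvex losses, and Duffy and Helmbold (2000) give conditions for and against a loss being a booster in the PAC sense. Li and Bradic (2018) prove consistency of a different algorithm, driven by class probability estimates, for nonconvex losses whose conditional risks have one critical point. Monotone links come from the theory of proper composite losses (Reid and Williamson, 2010).

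The idea of Lemma 5, weighing the edge against the total step length, goes back to Jones (1987); see also Ganichev and Kalton (2003) and Zhang and Yu (2005). The relation between $L^1$ density and bounded annihilators, and the gap between $L^1$ and $L^p$ density, were studied by Douglas (1964, 1966) and Lindenstrauss (1965). Kłopotowski et al. (2003) study sets on which additive functions need unbounded components; the chain in Section 5 is of this kind.

## 2. Notation and Algorithm

The source distribution $\mu$ on $\mathcal X\times\{-1,+1\}$ has marginal $\nu$, and $\eta(x):=\Pr[y=+1\mid x]$. Hats denote empirical quantities for the first $m$ terms of an i.i.d. sequence. A function $f$ predicts $+1$ where $f\ge0$. Its classification risk is $\mathcal R(f)$, the Bayes risk is $\mathcal R_\star$, and $\mathcal E(f):=\mathcal R(f)-\mathcal R_\star$.

The weak learners form a class $\mathcal H$ of measurable maps into $[-1,+1]$, closed under negation. The class is *binary* if all values are $\pm1$. *Stumps* are the binary maps which threshold one coordinate of $\mathbb R^d$. For $f\in\operatorname{span}(\mathcal H)$, let $\|f\|$ be the infimum of $\sum_j|\lambda_j|$ over finite representations $f=\sum_j\lambda_jh_j$; thus $|f|\le\|f\|$ pointwise. Suprema over $\mathcal H$ are assumed measurable, as they are in all examples here.

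**Definition.** $\mathcal H$ is *dense* for $\nu$ if its span is dense in $L^1(\nu)$. It has *finite complexity* if, for some $V$ and all $m,t\ge1$, the sets $[\lambda_0+\sum_{j\le t}\lambda_jh_j\ge0]$ have at most $(m+1)^{Vt}$ traces on any $m$ points.

Binary classes of finite VC dimension have finite complexity (Lemma 11).

**Definition.** A *loss* is a continuously differentiable, nondecreasing, unbounded $\ell:\mathbb R\to\mathbb R_+$ with $\ell(-\infty)=0$ and $\ell'(0)>0$. It is *regular* if, in addition:

- it is twice continuously differentiable, with $\ell'>0$ everywhere;
- $\ell'$ is monotone near $-\infty$ and near $+\infty$;
- $\limsup_{z\to-\infty}\ell(2z)/\ell(z)<1$.

The exponential loss, the logistic loss $\ell_{\log}(z):=\ln(1+e^z)$, and the nonconvex loss $\ln(1+\ell_{\log})$ are all regular.

Set $\mathcal L(f):=\int\ell(-yf(x))\,d\mu$. Let $\bar{\mathcal L}$ be its infimum over $\operatorname{span}(\mathcal H)$, and $\mathcal L_\star$ its infimum over all measurable functions. Then $\mathcal L(f)=\int C_\eta(f)\,d\nu$, where $C_\eta(v):=\eta\ell(-v)+(1-\eta)\ell(v)$. For a regular loss,
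$$
C_\eta'(v)=w(v)\,(\phi(v)-\eta),\qquad w(v):=\ell'(v)+\ell'(-v),\qquad \phi(v):=\frac{\ell'(v)}{w(v)}. \tag{1}
$$
The function $\phi$ is the *link*, which turns scores into probabilities. It satisfies $\phi(-v)=1-\phi(v)$.

For a convex loss, let $\ell^*$ be the Fenchel conjugate. It satisfies $\ell^*(0)=0$, $\ell^*\ge-\ell(0)$, $\ell^*\le0$ on $[0,\ell'(0)]$, and $\ell^*(s)/s\to\infty$ as $s\to\infty$. If $\ell$ is Lipschitz, then $\ell^*$ is infinite beyond the Lipschitz constant. Otherwise it is finite on $\mathbb R_+$.

**Definition.** An *obstruction* for a convex loss $\ell$ and a pair $(\nu,\mathcal H)$ is a nonzero $q\in L^1(\nu)$ with
$$
\int qh\,d\nu=0\quad\text{for all }h\in\mathcal H,\qquad\text{and}\qquad\int\ell^*(|q|)\,d\nu<\infty .
$$

For a Lipschitz loss, the last condition says, up to scaling, that $q$ is bounded. By the Hahn–Banach theorem, such a loss has no obstruction exactly when $\mathcal H$ is dense. For the exponential loss, the condition asks only that $|q|\ln|q|$ be integrable.

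### 2.1 Algorithm

Write $\widehat{\mathcal L}'(f)[g]$ for the derivative of $\widehat{\mathcal L}$ at $f$ in direction $g$. The *edge* of $h$ at $f$ is $-\widehat{\mathcal L}'(f)[h]$, and $\gamma(f)$ is its supremum over $\mathcal H$. A *horizon* is a sequence $t_m\to\infty$ with $t_m\le\lceil m^a\rceil$ for some $a<1$.

> **Algorithm 1.** The parameters are $\rho\in(0,1)$ and $0<\sigma_1<\sigma_2<1$. Set $f_0:=0$. For $t=1,2,\dots$:
>
> 1. Choose $h_t\in\mathcal H$ whose edge at $f_{t-1}$ is at least $\rho\gamma(f_{t-1})$.
> 2. With $J(\alpha):=\widehat{\mathcal L}(f_{t-1}+\alpha h_t)$, choose $\alpha_t>0$ satisfying the Wolfe conditions
> $$J(\alpha_t)\le J(0)+\sigma_1\alpha_tJ'(0),\qquad J'(\alpha_t)\ge\sigma_2J'(0).$$
> If $\gamma(f_{t-1})=0$, take $\alpha_t:=0$.
> 3. Set $f_t:=f_{t-1}+\alpha_th_t$.
>
> Return an iterate among $f_0,\dots,f_{t_m}$ with the least training error.

Wolfe steps always exist (Nocedal and Wright, 2006, Lemma 3.1), and their length is not capped. This is Telgarsky's algorithm with his third step size option, except that the horizon and Wolfe constants are general and $f_0$ may be returned. *AdaBoost* means the same scheme with $\ell=\exp$ and exact line search.

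An *execution* is any sequence of permitted choices. Boosting is *consistent* for $\mu$ if, for all parameters and horizons, the risk of the output tends to $\mathcal R_\star$ almost surely, uniformly over executions. A loss is *universal* for $(\nu,\mathcal H)$ if boosting is consistent for every $\mu$ with marginal $\nu$.

## 3. Consistency Statements and Analysis Sketch

**Theorem 1.** Let $\ell$ be a regular loss which is not Lipschitz, let $\mathcal H$ be the stumps, and fix $\rho,\sigma_1,\sigma_2$. There are a distribution on $\mathbb R^4\times\{-1,+1\}$ with $\mathcal R_\star=0$, a constant $c>0$, and sample sizes $m_1<m_2<\cdots$ with the following properties.

1. Boosting with the logistic loss, or any Lipschitz convex loss, is consistent.
2. Almost surely, for all large $k$, the following predictors trained on $m_k$ examples have $\mathcal R(f)\ge c$:
   - every iterate of every execution with loss $\ell$, however long it runs;
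   - every iterate of AdaBoost, when $\ell=\exp$;
   - every minimizer of $\widehat{\mathcal L}$ over a ball $\{\|f\|\le B\}$ with $B\ge1$.
3. If the fourth coordinate is deleted, the stumps are dense. Item 1 still holds, and the bound of item 2 holds for all iterates with $t\le m_k^2$.

By item 3, Telgarsky's consistency theorem becomes false if its loss is replaced by the exponential. The next result gives the correct hypothesis for each convex loss.

**Theorem 2.** Let $\ell$ be a convex loss and $\mathcal H$ a binary class of finite VC dimension. Then $\ell$ is universal for $(\nu,\mathcal H)$ if and only if it has no obstruction.

Moreover, if it has one, then for any parameters there are a labeling, a horizon, and $c>0$ such that, with probability tending to one, every execution has $\mathcal E(f_t)\ge c$ for all $t\le t_m$.

**Corollary 3.** For convex losses $\ell_1,\ell_2$, the following are equivalent.

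1. Among pairs with $\mathcal H$ binary of finite VC dimension, $\ell_1$ is universal whenever $\ell_2$ is.
2. The same holds among pairs in which $\mathcal H$ is the stumps on $\mathbb R^3$.
3. For some $C>0$, $\ell_1(z)\le\ell_2(Cz)+C$ for all $z$.

Thus the logistic loss dominates every convex loss, and does so strictly unless that loss is Lipschitz. The last result drops convexity.

**Theorem 4.** A regular loss is universal for every dense pair of finite complexity if and only if it is Lipschitz and its link is nondecreasing. If either condition fails, consistency fails already with the horizon $\lceil m^{1/4}\rceil$.

For example, $\ln(1+\ell_{\log})$ satisfies both conditions. In the other direction, an arbitrarily small dip in the link destroys the guarantee, even when every critical point of every conditional risk has the correct sign.

All the positive results come from one observation. Within boundedly many rounds, boosting reaches an iterate at which moving toward a prescribed comparator is barely a descent direction. It suffices to find a comparator for which only good classifiers have this property. The negative results exhibit two reasons why none may exist: a superlinear loss refuses to make a large mistake on a very rare set, and a nonmonotone link lets slopes in different regions cancel.

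The scope of the statements is as follows.

- The positive results use Wolfe steps and make no claim for exact line search. Bounded losses are not treated.
- The horizon in the negative half of Theorem 2 may grow slowly. Theorem 1 shows that the failure can persist for all stopping times.
- The example for a nonmonotone link uses real-valued weak learners and one particular execution.

## 4. The Unobstructed Case

For a comparator $\bar f\in\operatorname{span}(\mathcal H)$, set $\mathcal Q(f):=\mathcal L'(f)[f-\bar f]$, with empirical version $\widehat{\mathcal Q}$. The following lemma uses neither convexity nor any property of the sample.

**Lemma 5.** Let a loss, parameters, $\bar f$, and $\kappa>0$ be given. There are finite $T$ and $R$ such that every execution on every sample has some $t\le T$ with $\|f_t\|\le R$ and $\widehat{\mathcal Q}(f_t)<\kappa$.

While $\widehat{\mathcal Q}\ge\kappa$, the edge is at least inversely proportional to the total step length. Each doubling of that length therefore lowers the risk by a fixed amount, which can happen only boundedly often. The lemma suggests the following condition.

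> **(★)** For each $\epsilon>0$ there are $\bar f\in\operatorname{span}(\mathcal H)$ and $\kappa>0$ such that $\mathcal Q(f)\ge2\kappa$ for every bounded $f$ with $\mathcal L(f)\le\ell(0)+1$ and $\mathcal E(f)\ge\epsilon$.

**Lemma 6.** If $\mathcal H$ has finite complexity and (★) holds, then boosting is consistent.

**Lemma 7.**

1. If $\ell$ is convex and has no obstruction, then $\bar{\mathcal L}=\mathcal L_\star$.
2. If $\ell$ is convex and $\bar{\mathcal L}=\mathcal L_\star$, then (★) holds.
3. If $\ell$ is regular and Lipschitz, $\phi$ is nondecreasing, and $\mathcal H$ is dense, then (★) holds.

In the last item, the comparator approximates $\phi^{-1}(\eta)$. By (1), monotonicity of the link makes the integrand of $\mathcal Q$ essentially nonnegative. The Lipschitz property makes an $L^1$ approximation sufficient.

## 5. The Obstructed Case

Given an obstruction $q$, label the space so that the Bayes classifier has the sign of $q$. Every $f$ in the span has $\int qf\,d\nu=0$. Correct predictions of any appreciable size must therefore be balanced by mistakes, and if the mistakes are rare they must be large. A near minimizer of the risk does not accept this trade.

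**Lemma 8.** Suppose a convex loss has an obstruction and $\mathcal H$ is binary. There is a labeling with $\eta\in[1/4,3/4]$ for which the following hold.

1. For some $\epsilon_0>0$, every $f\in\operatorname{span}(\mathcal H)$ with $\mathcal L(f)\le\bar{\mathcal L}+\epsilon_0$ has $\mathcal E(f)\ge\epsilon_0$.
2. For each $T$, $\mathcal E$ is bounded away from zero on combinations of $T$ weak learners.

The first item handles the late iterates in Theorem 2, and the second handles the early ones.

### 5.1 An Obstruction for Decision Stumps

**Example (a doubling chain).** Consider the points
$$
\mathbf a_n:=(n,0,n),\quad \mathbf b_n:=(0,n,n)\quad(n\ge1),\qquad \mathbf c_n:=(n,n,n+1)\quad(n\ge0).
$$
Label $\mathbf a_n$ and $\mathbf b_n$ with $+1$, and $\mathbf c_n$ with $-1$. Call $n$ the *level* of a point, and give the point weight $\tau:=2^{-n}$. The total weight is $4$.

Let $s_i$ be the stump which is $+1$ for $x_i<1/2$ and $-1$ otherwise. Then $g_0:=1+s_1+s_2$ equals the label everywhere except at $\mathbf c_0$, where it is $3$. This mistake can be moved down the chain, but it doubles with each move. With $e_n(j):=2^{j-1}\mathbb 1[1\le j\le n]$, the function
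$$
g_n:=g_0-4\big(e_n(x_3)-e_n(x_1)-e_n(x_2)\big)
$$
equals the label everywhere except at $\mathbf c_n$, where it is $2^{n+2}-1$. The next lemma shows that the doubling is unavoidable.

**Lemma 9.** The summable signed measures on the chain which annihilate all stumps are exactly the multiples of $y\tau$. In particular,
$$
\sum_x\tau(x)\,y(x)f(x)=0\qquad\text{for every combination $f$ of stumps.} \tag{2}
$$

If $\nu$ has full support on the chain, the only candidates for obstructions are thus the multiples of $y\tau/\nu$. Their integrability can be tuned through $\nu$, which proves Corollary 3. For instance, with $\nu\propto e^{-n^2}$, the stumps span a dense subspace of $L^p(\nu)$ for every $p<\infty$, and yet the exponential loss has an obstruction.

### 5.2 Proof Sketch of Theorem 1

A sparse sequence of levels receives mass much smaller than $2^{-n}$. A Lipschitz loss can place the mistake there at negligible cost, while a superlinear loss cannot. On a sample, the mistake could also be placed at an unobserved level. To prevent this, all other levels receive mass of order $n^{-2}$, so that at suitable sample sizes the first unobserved level can be reached only with norm of order $m^4$.

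This defeats the first $m^2$ rounds. To defeat the rest, the fourth coordinate is made pure noise on $\mathbf c_0,\mathbf a_1,\mathbf b_1$. Memorizing that noise separates the sample with norm $O(m)$. The algorithm then always makes progress quickly relative to its norm, and never reaches the solution which generalizes.

For $\ell=\exp$, the light levels are the powers of $20$, and their masses are exponentially smaller than $2^{-n}$. The functions $g_n$ then show that Telgarsky's relaxed weak learning rate $\gamma_\epsilon(\mu)$ is at least polynomial in $\epsilon$. The problem is thus an easy one by the measure which governs the logistic loss.

## 6. The Nonmonotone Case

**Proposition 10.** Let $\ell$ be regular, with a link which is not nondecreasing. There are $\mu$, a dense class of finite complexity, and $\sigma_1,c>0$ with the following property. For any $\rho$ and $\sigma_2$, almost surely for all large $m$, some execution has $\mathcal E(f_t)\ge c$ for every $t\le\lceil m^{1/4}\rceil$.

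A single bad stationary point cannot be relied on here, since a dense class detects every nonzero gradient. Instead, the iterates form an oscillating pattern whose phase keeps changing. The pattern has the wrong sign on a fixed fraction of one region. The pressure to shrink it there is cancelled exactly by the pressure to enlarge it in a second region, where the link decreases. Changing the phase is then free, and a sequence of rare points draws the algorithm through ever finer phases. Each weak learner which could correct the mistakes loses its edge before it would be chosen.

Theorem 4 now follows. Sufficiency is Lemmas 6 and 7. Necessity is item 3 of Theorem 1 together with Proposition 10.

## Appendix A. Duality and Deviations

Two published results are used for convex losses.

**Duality** (Telgarsky et al., 2015, Section 2). There is a nonnegative $\bar p\in L^1(\mu)$ with
$$
\int\bar p(x,y)\,yh(x)\,d\mu=0\quad\text{for all }h\in\mathcal H,\qquad \bar{\mathcal L}=-\int\ell^*(\bar p)\,d\mu .
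$$
Let $D(z,p):=\ell(z)+\ell^*(p)-pz$. This is nonnegative, and zero only when $p=\ell'(z)$. For $f\in\operatorname{span}(\mathcal H)$, duality gives
$$
\mathcal L(f)-\bar{\mathcal L}=\int D(-yf,\bar p)\,d\mu. \tag{3}
$$

**Calibration** (Bartlett et al., 2006, Theorems 1 and 2). For each $\epsilon>0$ there is $\delta>0$ such that $\mathcal E(f)\ge\epsilon$ implies $\mathcal L(f)\ge\mathcal L_\star+\delta$.

**Lemma 11.** Suppose that, for some $V_0$ and any $m$ points, the restrictions of $\mathcal H$ lie in a union of at most $(m+1)^{V_0}$ subspaces of dimension at most $V_0$. Then $\mathcal H$ has finite complexity. By Sauer's lemma, this covers binary classes of finite VC dimension.

*Proof.* A combination of $t$ weak learners and a constant lies in one of at most $(m+1)^{V_0t}$ subspaces of dimension at most $V_0t+1$. For $f$ in a space of dimension $d$, the sets $[f\ge0]$ have VC dimension at most $d$, and hence at most $(m+1)^d$ traces. ∎

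**Lemma 12.** Let $\mathcal H$ have finite complexity.

1. Let $b(x,y)$ be bounded and measurable, and let $\psi$ be continuous on $[-R,R]$. Then, almost surely,
$$\sup_{\|f\|\le R}\Big|\int b\,\psi(-yf)\,d(\widehat\mu-\mu)\Big|\to0.$$
If $\psi$ is Lipschitz and $m\ge2$, the supremum is at most $C\sqrt{\ln(m)/m}$ with probability at least $1-m^{-3}$, where $C$ depends only on $V,R,\psi$ and $\sup|b|$.
2. For any horizon, almost surely $|\widehat{\mathcal R}-\mathcal R|\to0$ uniformly over combinations of $t_m$ weak learners.

*Proof.* The tools are standard (Boucheron et al., 2005, Section 3). The sets $[h\ge s]$ have at most $(m+1)^V$ traces, and $h=\int_{-1}^1\mathbb 1[h\ge s]\,ds-1$. The ball of radius $R$ therefore has Rademacher complexity $O(R\sqrt{\ln(m)/m})$. Symmetrization, coordinatewise contraction and McDiarmid's inequality give the Lipschitz case. The continuous case follows by uniform approximation and the Borel–Cantelli lemma. For item 2, the VC inequality bounds the deviation by $O(\sqrt{t_m\ln(m)/m})$ with probability at least $1-m^{-2}$. ∎

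## Appendix B. Deferred Material from Section 4

*Proof of Lemma 5.* Let $N_t:=1+\|\bar f\|+\sum_{s\le t}\alpha_s$, so that $\widehat{\mathcal Q}(f_t)\le\gamma(f_t)N_t$. Suppose $\widehat{\mathcal Q}(f_s)\ge\kappa$ for all $s<t$. For these $s$, $\gamma(f_s)\ge\kappa/N_s$, and the first Wolfe condition gives
$$
\widehat{\mathcal L}(f_s)-\widehat{\mathcal L}(f_{s+1})\ge\sigma_1\rho\kappa\,\frac{\alpha_{s+1}}{N_s}\ge\sigma_1\rho\kappa\ln\frac{N_{s+1}}{N_s}.
$$
Summing yields $N_t\le R:=N_0\exp(\ell(0)/(\sigma_1\rho\kappa))$.

The second Wolfe condition now gives $J'(\alpha_{s+1})-J'(0)\ge(1-\sigma_2)\rho\kappa/R$. The left side is at most the modulus of continuity of $\ell'$ on $[-R,R]$, evaluated at $\alpha_{s+1}$. So each of these steps is at least some $\alpha_\circ>0$ which does not depend on the sample, and $t\le T:=R/\alpha_\circ$. The first $t$ with $\widehat{\mathcal Q}(f_t)<\kappa$ therefore has the stated properties. ∎

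*Proof of Lemma 6.* Fix $\epsilon>0$. Take $\bar f,\kappa$ from (★), and $T,R$ from Lemma 5. By Lemma 12, almost surely for large $m$, both $|\widehat{\mathcal Q}-\mathcal Q|\le\kappa$ and $|\widehat{\mathcal L}-\mathcal L|\le1$ hold on the ball of radius $R$. The iterate of Lemma 5 then has $\mathcal Q(f_t)<2\kappa$ and $\mathcal L(f_t)\le\ell(0)+1$, so $\mathcal E(f_t)<\epsilon$. Once $t_m\ge T$, the output has no larger training error than this iterate. By item 2 of Lemma 12, its excess risk is at most $\epsilon+o(1)$. ∎

*Proof of Lemma 7.* **Item 1.** Set $q:=\eta\,\bar p(\cdot,+1)-(1-\eta)\,\bar p(\cdot,-1)$, which is orthogonal to $\mathcal H$. Since $\ell^*$ is convex, with $\ell^*(0)=0$ and $\ell^*\ge-\ell(0)$,
$$
\ell^*(|q|)\le\ell(0)+\eta\,\ell^*(\bar p(\cdot,+1))+(1-\eta)\,\ell^*(\bar p(\cdot,-1)).
$$
The right side is integrable and there is no obstruction, so $q=0$. For every bounded $g$, the Fenchel–Young inequality then gives
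$$
\mathcal L(g)\ge-\int qg\,d\nu-\int\ell^*(\bar p)\,d\mu=\bar{\mathcal L}.
$$
Clipping a measurable function to $[-M,M]$ raises its risk by at most $\ell(-M)$. Hence $\mathcal L_\star=\bar{\mathcal L}$.

**Item 2.** Take $\delta$ from calibration, put $\kappa:=\delta/3$, and choose $\bar f$ with $\mathcal L(\bar f)\le\mathcal L_\star+\kappa$. If $\mathcal E(f)\ge\epsilon$, convexity gives $\mathcal Q(f)\ge\mathcal L(f)-\mathcal L(\bar f)\ge2\kappa$.

**Item 3.** Choose $K\ge1$ with $\ell(K)\ge8(\ell(0)+1)/\epsilon$, and $b\in(0,1)$ with $\phi(b)<1/2+\epsilon/4$. Let $w_K:=\min_{[-K,K]}w$ and $\kappa:=w_Kb\epsilon^2/64$.

Near $-\infty$, $\ell'$ is monotone, positive and integrable, so it is nondecreasing there. Thus $v\ell'(-v)\le2\ell(-v/2)$ for large $v$. Choose $M\ge K$ with $2v\ell'(-v)\le\kappa$ for all $v\ge M$.

Let $g(x)$ be the smallest $v\in[-M,M]$ with $\phi(v)\ge\eta(x)$, or $M$ if there is none. Then
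$$
C_\eta'(v)(v-g)\ge-\kappa\qquad\text{for every }v. \tag{4}
$$
Indeed, for $|v|\le M$ the product is nonnegative, by (1) and monotonicity of $\phi$. For $|v|>M$, the difference $v-g$ has the sign of $v$ and size at most $2|v|$, while $\operatorname{sign}(v)\,C_\eta'(v)\ge-\ell'(-|v|)$.

Let $f$ be as in (★). Let $W$ be the set where $|\eta-1/2|\ge\epsilon/4$ and $f$ disagrees with the Bayes classifier. Then $\nu(W)\ge\epsilon/2$. On $W$, $C_\eta(f)\ge\ell(|f|)/2$, so Markov's inequality gives $\nu(W\cap[|f|\le K])\ge\epsilon/4$. On this last set,
$$
w(f)\ge w_K,\qquad|\phi(f)-\eta|\ge\epsilon/4,\qquad|f-g|\ge b,
$$
and the two differences have the same sign. Using (4) elsewhere,
$$
\int C_\eta'(f)(f-g)\,d\nu\ge4\kappa-\kappa .
$$
Finally, choose $\bar f$ in the span with $\int|\bar f-g|\,d\nu\le\kappa/\sup\ell'$. This choice does not depend on $f$. Since $|C_\eta'|\le\sup\ell'$, it gives $\mathcal Q(f)\ge2\kappa$. ∎

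## Appendix C. Deferred Material from Section 5

### C.1 Proof of Theorem 2

*Proof of Lemma 8.* Let $q$ be an obstruction and $S:=[q\ne0]$. Replacing $q$ by $-q$ if necessary, assume $\nu([q<0])>0$. Set $2\eta-1:=r\operatorname{sign}(q)$ on $S$ and $\eta:=1/2$ off $S$, where $r$ takes values in $\{1/4,1/2\}$ and is chosen as follows.

Fix $h\in\mathcal H$. If $\int_Sh\operatorname{sign}(q)\,d\nu\ne0$, take $r\equiv1/2$. Otherwise, take $r=1/4$ on $[hq>0]$ and $r=1/2$ elsewhere. In both cases $\int(2\eta-1)h\,d\nu\neq0$, so $\bar{\mathcal L}<\ell(0)$.

**Item 1.** Suppose instead that some $f_n$ in the span have $\mathcal L(f_n)\to\bar{\mathcal L}$ and $\mathcal E(f_n)\to0$. On $S$, put $u_n:=-\operatorname{sign}(q)f_n$ and $W_n:=[u_n>0]$, so that $\nu(W_n)\to0$. Let $p_+$ and $p_-$ be the values of $\bar p$ at the more and the less likely label. Both labels have probability at least $1/4$, so (3) gives
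$$
\int_S\big(D(u_n,p_+)+D(-u_n,p_-)\big)\,d\nu\to0. \tag{5}
$$

Consider $u\le0$. If $p_+>\ell'(0)$, then $D(u,p_+)\ge D(0,p_+)>0$. If $p_-<\ell'(0)$, then $D(-u,p_-)\ge D(0,p_-)>0$. Since $\nu(W_n)\to0$, (5) forces $p_+\le\ell'(0)\le p_-$ almost everywhere on $S$.

On $W_n$, the integrand in (5) is therefore at least $\ell(u_n)-2\ell(0)$, and so $\int_{W_n}\ell(u_n)\,d\nu\to0$. By the Fenchel–Young inequality,
$$
\int_{W_n}|q|u_n\,d\nu\le\int_{W_n}\big(\ell(u_n)+\ell^*(|q|)\big)\,d\nu\to0 .
$$
Since $\int_S|q|u_n\,d\nu=0$, it follows that $\int|qf_n|\,d\nu\to0$. Thus $f_n\to0$ in measure on $S$. Off $S$, convexity gives $C_{1/2}\ge\ell(0)$. Fatou's lemma now yields $\bar{\mathcal L}\ge\ell(0)$, a contradiction.

**Item 2.** Linear forms on $\{-1,+1\}^T$ have finitely many sign patterns; fix a representative of each. There is then $K=K(T)$ such that every combination $f$ of $T$ weak learners has a counterpart $\tilde f$ in the span with the same signs, with $|\tilde f|\le K$, and with $\tilde f\le-1$ wherever $f<0$.

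Let $E\subseteq S$ be the set where the prediction of $f$ differs from $\operatorname{sign}(q)$. Then
$$
0=\int q\tilde f\,d\nu\ge\int_{[q<0]}|q|\,d\nu-(K+1)\int_E|q|\,d\nu .
$$
As $q$ is integrable, $\nu(E)$ is bounded away from zero, and $\mathcal E(f)\ge\nu(E)/4$. ∎

*Proof of Theorem 2.* If there is no obstruction, apply Lemmas 7 and 6. Otherwise, take the labeling of Lemma 8, and $\bar f$ with $\mathcal L(\bar f)\le\bar{\mathcal L}+\epsilon_0/4$. By Lemma 5, convexity, and monotonicity of the empirical risk, there is $T_0$ such that every execution has
$$
\widehat{\mathcal L}(f_t)\le\widehat{\mathcal L}(\bar f)+\epsilon_0/4\qquad\text{for all }t\ge T_0.
$$
Item 2 of Lemma 8 bounds $\mathcal E(f_t)$ below for $t\le T_0$.

Fix $T>T_0$. Almost surely for large $m$, every weak learner errs on a fifth of the sample. Then $\ell(\alpha_t-\|f_{t-1}\|)\le5\ell(0)$, so by induction $f_0,\dots,f_T$ lie in a ball whose radius depends only on $T$ and $\ell$. By Lemma 12, eventually $\mathcal L(f_t)\le\bar{\mathcal L}+\epsilon_0$ for $T_0\le t\le T$, and item 1 of Lemma 8 applies.

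There is thus one $c>0$ such that, for each $T$, with probability tending to one, all executions have $\mathcal E(f_t)\ge c$ for $t\le T$. The same then holds with $T=t_m$ if $t_m$ grows slowly enough. ∎

### C.2 Proof of Corollary 3

*Proof of Lemma 9.* A summable $\xi$ annihilates all stumps exactly when it sums to zero on each set $[x_i=j]$. For $n\ge1$, these sets are $\{\mathbf a_n,\mathbf c_n\}$, $\{\mathbf b_n,\mathbf c_n\}$ and $\{\mathbf a_n,\mathbf b_n,\mathbf c_{n-1}\}$. The corresponding equations say
$$
\xi(\mathbf a_n)=\xi(\mathbf b_n)=-\xi(\mathbf c_n),\qquad\xi(\mathbf c_n)=\xi(\mathbf c_{n-1})/2,
$$
that is, $\xi$ is a multiple of $y\tau$. The remaining sets are $\{\mathbf c_0,\mathbf b_1,\mathbf b_2,\dots\}$ and $\{\mathbf c_0,\mathbf a_1,\mathbf a_2,\dots\}$. On each, $y\tau$ sums to $-1+\sum_{n\ge1}2^{-n}=0$. ∎

*Proof of Corollary 3.* By conjugation, item 3 is equivalent to
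$$
\ell_2^*(s/C)\le\ell_1^*(s)+C\qquad\text{for all }s\ge0. \tag{6}
$$
Under (6), an obstruction $q$ for $\ell_1$ gives the obstruction $q/C$ for $\ell_2$. So item 3 implies item 1 by Theorem 2. Item 1 clearly implies item 2.

Suppose item 3 fails. Then $\ell_1$ is not Lipschitz, because $\ell_2(Cz)\ge\ell_2'(0)Cz$. Hence $\ell_1^*$ is finite on $\mathbb R_+$.

For each $k$, there are arbitrarily large $s$ with $\ell_2^*(4^{-k}s)>\ell_1^*(s)$. To see this, suppose the reverse inequality holds for all $s\ge s_0$. For large $C$, convexity gives $\ell_2^*(s/C)\le\max\{0,\ell_1^*(s)\}$ when $s\ge s_0$, and $\ell_2^*(s/C)\le0$ when $s\le s_0$. This implies (6), a contradiction.

Choose such a value $s_k\ge1$ for each $k\ge1$, large enough that $\ell_1^*(s_k)\ge s_k$ and that
$$
n_k:=k+\lceil\log_2(\ell_1^*(s_k)/s_k)\rceil
$$
is strictly increasing. On the chain, put $r:=s_k$ at level $n_k$ and $r:=1$ elsewhere, and let $\nu\propto\tau/r$. By Lemma 9, the functions in $L^1(\nu)$ orthogonal to the stumps are the multiples of $yr$.

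Level $n_k$ contributes $\Theta(2^{-k})$ to $\int\ell_1^*(r)\,d\nu$, so $yr$ is an obstruction for $\ell_1$. On the other hand, if $c\ge2^{-k}$, convexity gives
$$
\ell_2^*(cs_k)\ge2^k\ell_2^*(4^{-k}s_k)\ge2^k\ell_1^*(s_k).
$$
Hence $\int\ell_2^*(cr)\,d\nu=\infty$ for every $c>0$, and $\ell_2$ has no obstruction. By Theorem 2, item 2 fails. ∎

### C.3 Proof of Theorem 1

Since $\ell$ is regular and not Lipschitz, $\ell'(z)\to\infty$ as $z\to\infty$. Define $M(f)$ by $\widehat{\mathcal L}(f)=\ell(-M(f))$.

**Constants.** Suppose three quarters of the sample is negative. The constant $-1$, which is a stump on the chain, then has edge at least $\ell'(0)/2$ at zero. The second Wolfe condition and continuity of $\ell'$ at zero bound $\alpha_1$ below, and the first condition then bounds the first decrease of $\widehat{\mathcal L}$ below. Exact line search does at least as well. A minimizer over a ball of radius at least one has empirical risk at most
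$$
\min_{0\le\alpha\le1}\big(\tfrac34\ell(-\alpha)+\tfrac14\ell(\alpha)\big)<\ell(0).
$$
So there is $M_0\in(0,1]$, depending only on $\ell,\rho,\sigma_1,\sigma_2$, such that every predictor in items 2 and 3, apart from $f_0$, has $M(f)\ge M_0$.

By regularity, there is $\theta\in[3/4,1)$ with
$$
\ell(-M)\le\theta\,\ell(-M/2)\qquad\text{for all }M\ge M_0. \tag{7}
$$

**The distribution.** For $n\ge1$, let
$$
r_n:=\min\Big\{2^n,\ \inf_{z\ge n}\sqrt{\ell(z)/z}\Big\},
$$
which is positive, nondecreasing and unbounded. Call the levels $20,20^2,\dots$ *light*. Give $\mathbf c_1$ mass $(1+\theta)/2$. Spread the remaining mass over the other points of the chain, in proportion to $2^{-n}/r_n$ at light levels and $(n+1)^{-2}$ at the others. Call the result $\nu$. For some constant $Z$, $\nu\ge\tau/(Zr_n)$ at all levels $n\ge1$.

Let $U$ be the chain without $\mathbf c_0,\mathbf a_1,\mathbf b_1$. The fourth coordinate is zero over $U$, and uniform on $(0,1)$ over these three points. Labels are those of the chain.

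**Item 1.** The ratio $\tau/\nu$ is unbounded along the light levels. By Lemma 9, no nonzero bounded function is orthogonal to the stumps in three dimensions, so they are dense. By Lemma 7, every Lipschitz convex loss has $\bar{\mathcal L}=\mathcal L_\star=0$ there, and hence also in four dimensions. Lemmas 7 and 6 give consistency in both cases.

**The samples.** Let $m=m_k:=2^{4\cdot20^k}$ and $N:=16\cdot20^k$, so that $2^{-N}=m^{-4}$. The last light level below $N$ is $20^k$. Hence each of the $3N+1$ points of level at most $N$ has mass $\Omega(m^{-1/2})$. By Chernoff bounds and the Borel–Cantelli lemma, almost surely for large $k$, $\widehat\nu\ge\nu/2$ at all these points and $\widehat\nu(\mathbf c_1)\ge\theta$. Assume this from now on.

Given $f$, write $f^\circ$ for its values on the chain with the fourth coordinate set to zero, and put $z:=-yf^\circ$. At a point of $U$ with level $n\le N$, either $z<n$ or $z\le\ell(z)/r_n^2$. Therefore
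$$
\tau z_+\le n\tau+2Z\,\widehat\nu\,\ell(z)/r_n .
$$
Fix $n_0\ge1$ with $3\sum_{n>n_0}n2^{-n}+2Z\ell(0)/r_{n_0}\le M_0/8$. The levels beyond $N$ have total weight $3m^{-4}$. So, whenever $\widehat{\mathcal L}(f)\le\ell(0)$,
$$
\sum_{\text{level}>n_0}\tau z_+\le M_0/8+3m^{-4}\|f\|. \tag{8}
$$
Let $c$ be the least mass of a point of level at most $n_0$. The predictor $f_0$ errs on $\mathbf c_1$, so its risk is at least $c$.

**Lemma 13.** For large $k$, in three or four dimensions, if $M(f)\ge M_0$ and $\|f\|\le m^3M(f)$, then $\mathcal R(f)\ge c$.

*Proof.* Write $M:=M(f)$. If $f$ errs on a point of $U$ of level at most $n_0$, there is nothing to prove. So assume $z\le0$ at those points. Since $\theta\,\ell(z(\mathbf c_1))\le\ell(-M)$, (7) gives $z(\mathbf c_1)\le-M/2$. With (8),
$$
\sum_U\tau z\le-M/4+M_0/8+3M/m<0 .
$$
By (2), this says
$$
\tfrac12f^\circ(\mathbf a_1)+\tfrac12f^\circ(\mathbf b_1)<f^\circ(\mathbf c_0).
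$$
One of the positive points $\mathbf a_1,\mathbf b_1$ thus scores below the negative point $\mathbf c_0$. Since $f$ is additive, this remains true at every value of the fourth coordinate. At each such value one of the two points is misclassified, so $\mathcal R(f)\ge c$. ∎

It remains to verify the norm bound of Lemma 13 for each predictor.

**Item 2.** Almost surely, the nonzero fourth coordinates in the sample are distinct. Correct $g_0$ by subtracting $4$ on a short interval around each value observed over $\mathbf c_0$. This gives $g$ with $yg=1$ on the sample and $\|g\|\le3+4m\le7m$. Consequently, for every $f$,
$$
\gamma(f)\ge\frac1{7m}\int\ell'(-yf)\,d\widehat\mu. \tag{9}
$$

*Minimizers.* Comparison with $Bg/(7m)$ shows that a minimizer over the ball of radius $B$ has $M(f)\ge B/(7m)\ge\|f\|/(7m)$.

*AdaBoost.* By (9), the normalized edge $\tanh\alpha_t$ is at least $\rho/(7m)$. Round $t$ increases $M$ by $\ln\cosh\alpha_t\ge\frac12\alpha_t\tanh\alpha_t$. Hence $\|f_t\|\le14mM(f_t)/\rho$.

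*Wolfe steps.* The derivative $\ell'$ is positive, nondecreasing near $-\infty$, and tends to infinity at $+\infty$. So there is $b>0$ with $\ell'(v')\ge b\,\ell'(v)$ whenever $v\le\min\{v',0\}$. Put $M:=M(f_{t-1})$ and $M':=M(f_t)$. Some example has $-yf_{t-1}\ge-M$, so (9) gives $\gamma(f_{t-1})\ge b\,\ell'(-M)/(7m^2)$. By the first Wolfe condition,
$$
\frac{\sigma_1\rho\,b\,\ell'(-M)}{7m^2}\,\alpha_t\le\ell(-M)-\ell(-M')\le\frac{\ell'(-M)}{b}\,(M'-M).
$$
Summing gives $\|f_t\|\le7m^2M(f_t)/(\sigma_1\rho b^2)$.

In all three cases, Lemma 13 applies for large $m$.

**Item 3.** Work in three dimensions, and suppose $\|f_{t-1}\|\le M_0m^3$. Every iterate has $\ell(z)\le2\ell(0)/c$ at levels up to $n_0$. Together with (8), this bounds $\sum\tau z_+$ for $f_{t-1}$ by a constant $C$. By (2), $f_{t-1}$ has $z\ge-2C$ at levels $0$ and $1$.

Also by (2), every stump errs on points of total weight $2$, while the levels beyond $1$ have total weight $3/2$. So $h_t$ errs at some point of level at most $1$, where the step raises $z$ by $\alpha_t$. Hence $\alpha_t\le C'$ for a constant $C'$. By induction, $\|f_t\|\le C't\le M_0m^3$ for all $t\le m^2$ once $m$ is large, and Lemma 13 applies. ∎

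## Appendix D. Deferred Material from Section 6

*Proof of Proposition 10.* First note that $\sup_{v>0}\phi(v)=1$. Otherwise $\ell'(v)\le C\ell'(-v)$ for $v>0$, and $\ell$ would be bounded. In particular, $\phi'$ is positive on some interval. By hypothesis, it is negative on another.

**Three profiles.** Let $\langle\cdot\rangle$ denote the average over the circle $\mathbb T:=\mathbb R/2\pi\mathbb Z$. For a profile $F(\theta)=v+A\cos\theta$ with $A>0$, define
$$
\eta_F:=\frac{\langle w(F)\phi(F)\rangle}{\langle w(F)\rangle},\qquad G_F:=C'_{\eta_F}(F),\qquad k_F:=\langle G_FF\rangle .
$$
By (1), $G_F$ is even and has mean zero. Therefore
$$
\langle G_F(\cdot+\beta)\,F(\cdot+\beta')\rangle=k_F\cos(\beta-\beta'). \tag{10}
$$

Suppose $\phi$ is strictly monotone on the range of $F$, and take $v^*$ in this range with $\phi(v^*)=\eta_F$. Then $k_F=\langle G_F\cdot(F-v^*)\rangle$. By (1), this is positive if $\phi$ increases there and negative if it decreases. Choose profiles $F_2$ and $F_3$ with $k_{F_2}>0>k_{F_3}$.

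There is also a profile $F_1$ with $|v|<A$ and $\eta_{F_1}\ne1/2$. Otherwise, put $\psi(z):=\ell'(z)-\ell'(-z)$. Letting $v\uparrow A=s/2$ gives
$$
\int_0^s\frac{\psi(z)}{\sqrt{z(s-z)}}\,dz=0\qquad\text{for all }s>0.
$$
Integrating against $(r-s)^{-1/2}$ over $s\in(0,r)$ shows that $\int_0^r\psi(z)z^{-1/2}dz=0$ for all $r$. Then $\psi\equiv0$ and $\phi\equiv1/2$, a contradiction. Replacing $v$ by $-v$ if necessary, assume $\eta_{F_1}<1/2$.

Choose positive masses $\delta_1,\delta_2,\delta_3$ with $\sum_j\delta_jk_{F_j}=0$. Their sum $\delta$ will be taken small.

**The distribution.** Let $\omega=(\omega_1,\omega_2,\dots)\in\Omega$ have independent coordinates, with $\omega_k$ uniform on the $2^k$ multiples of $2\pi2^{-k}$ in $[0,2\pi)$. Let $\mathcal X_0:=\{1,2,3\}\times\mathbb T\times\Omega$. Component $j$ has mass $\delta_j$, an independent uniform angle $\theta$, and $\eta=\eta_{F_j}$.

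By Sard's theorem, choose a regular value $\eta_\circ\in(1/2,1)$ of $\phi$, and let $u$ be the first positive solution of $\phi(u)=\eta_\circ$. Then $\phi'(u)>0$, so
$$
-C'_{\eta_\circ}(su)=\Theta(1-s)\qquad\text{uniformly over }s\in[0,1]. \tag{11}
$$
Add atoms $o_1,o_2,\dots$ with masses $t^{-3/2}$ and $\eta=\eta_\circ$. Normalizing the total mass multiplies all risks and edges by one constant, which is ignored below.

For a measurable phase $\beta:\Omega\to\mathbb T$, put $P_\beta(j,\theta,\omega):=F_j(\theta+\beta(\omega))$. By (10) and the choice of masses,
$$
\int_{\mathcal X_0}C_\eta'(P_\beta)\,P_{\beta'}\,d\nu=0\qquad\text{for all phases }\beta,\beta'. \tag{12}
$$

**The iterates.** Set $\beta_1:=\omega_1$. Later rounds are grouped into stages $k=2,3,\dots$, and stage $k$ changes the phase from $\omega_1+\dots+\omega_{k-1}$ to $\omega_1+\dots+\omega_k$.

A *block* of stage $k$ is a set obtained by fixing $\omega_1,\dots,\omega_{k-2}$ and $\omega_k$, leaving $\omega_{k-1}$ free. The blocks are handled one at a time. Round $t$ adds to the phase, on the current block, the smaller of $1/t$ and what remains of $\omega_k$. Every stage ends because $\sum_t1/t=\infty$.

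Let $f_0:=0$. For $t\ge1$, let $f_t$ equal $P_{\beta_t}$ on $\mathcal X_0$, equal $u$ on $o_1,\dots,o_t$, and vanish on the other atoms. Every $f_t$ is nonnegative on at least a fixed fraction of component 1, where $\eta<1/2$. Hence $\mathcal E(f_t)\ge c>0$ for all $t\ge0$.

**The weak learners.** Let $h_t:=(f_t-f_{t-1})/Z$, with one constant $Z$ ensuring $|h_t|\le1$. A *box* of order $n$ is a subset of $\mathcal X_0$ obtained by fixing $j$, a dyadic arc of length $2\pi2^{-n}$, and $\omega_1,\dots,\omega_n$. Let $\mathcal H$ consist of all $\pm h_t$ and all $\pm\epsilon_n\mathbb 1_E$, where $E$ is a box of order $n$ and $\epsilon_n\in(0,1]$ is fixed below.

The boxes span a dense subspace of $L^1(\mathcal X_0)$. The $h_t$ then place the indicators of the atoms in the closure. So $\mathcal H$ is dense.

To check finite complexity, fix $m$ points. Dyadic arcs are pairwise nested or disjoint, as are the cylinders which fix an initial segment of $\omega$. Each family thus has at most $2m$ traces, and the boxes have $O(m^2)$.

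A learner $h_t$ acting on a block $\Gamma$ of stage $k$ lies in the span of $\mathbb 1_{o_t}$ and the two functions
$$
\mathbb 1_\Gamma A_j\cos(\theta+\omega_{k-1}),\qquad\mathbb 1_\Gamma A_j\sin(\theta+\omega_{k-1}),
$$
where $A_j$ is the amplitude of $F_j$. The atom has at most $m+1$ traces. For the two functions there are two cases.

- The given points in $\Gamma$ all share $\omega_{k-1}$. Then $\Gamma$ has the trace of a cylinder, and this trace determines the span of the two functions on the sample.
- Two of the points in $\Gamma$ first differ in coordinate $k-1$. Then this pair determines $k$ and $\Gamma$.

In total, $O(m^3)$ subspaces of dimension at most three suffice, and Lemma 11 applies.

**Edges under $\mu$.** Let $t\ge1$. By (12) and $C'_{\eta_\circ}(u)=0$, the edge of $h_s$ at $f_t$ is zero for $s\le t$. For $s>t$ it equals $e\,s^{-3/2}$, where $e:=-uC'_{\eta_\circ}(0)/Z>0$. At $f_0$ it is $e\,s^{-3/2}+O(\delta)$, uniformly in $s$. So, for small $\delta$, $h_t$ has the largest edge at $f_{t-1}$ among all $\pm h_s$, and that edge is $\Theta(t^{-3/2})$.

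Throughout stage $k$, the phase is $\omega_{k-1}$ plus a function of the other coordinates. Averaging $G_{F_j}(\theta+\beta)$ over $\omega_{k-1}$ leaves a function of $\theta$ with mean zero and period $2\pi2^{-(k-1)}$. A box of order $n$ therefore has edge zero in all stages $k\ge n+2$. Only finitely many rounds precede these stages, so $\epsilon_n$ can be chosen small enough that no box of order $n$ ever matches the edge of $h_t$ at $f_{t-1}$.

**Steps under $\mu$.** Let $J(s):=\mathcal L(f_{t-1}+s(f_t-f_{t-1}))$, and let $J_0$ be the contribution of $\mathcal X_0$. Then
$$
J'(s)=t^{-3/2}\,u\,C'_{\eta_\circ}(su)+J_0'(s).
$$
By (12), $J_0'(1)=0$. The iterates are uniformly bounded and $|f_t-f_{t-1}|=O(1/t)$ on $\mathcal X_0$, so $|J_0''|=O(\delta t^{-2})$ on $[0,1]$. For small $\delta$, (11) now gives
$$
-J'(s)=\Theta\big(t^{-3/2}(1-s)\big),
$$
uniformly in $t$ and $s\in[0,1]$. Under $\mu$, the sequence $(f_t)$ is thus the run which picks the best weak learner and moves to the first stationary point along it. For a small enough fixed $\sigma_1$ and any $\sigma_2$, both Wolfe conditions hold with slack $\Omega(t^{-3/2})$.

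**Passing to the sample.** For $t\le\lceil m^{1/4}\rceil$, the Wolfe conditions hold with slack $\Omega(m^{-3/8})$. So does the selection condition, since $\rho<1$. The $f_t$ are fixed and uniformly bounded. By Lemma 12, Hoeffding's inequality and a union bound, almost surely for large $m$, all risks and edges at these iterates differ from their empirical versions by $O(\sqrt{\ln(m)/m})$. This is smaller than the slack, so $(f_t)$ is an execution for the first $\lceil m^{1/4}\rceil$ rounds. ∎
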